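# Integral node-capacitated multiflows with tree-metric rewards and costs in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic strongly polynomial time algorithm for the maximum weight integral node-capacitated multiflow problem, in which a path earns the distance of its ends in a given tree and pays non-negative linear costs at its nodes. Rounding down is counted as an arithmetic operation. For non-decreasing convex node costs given by an oracle, the running time is polynomial. With a hardness theorem of Hirai and Pap, this determines, unless P = NP, exactly which rewards on terminal pairs are tractable.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with terminal set $A\subseteq V$ and node-capacities $c\in\mathbb N^V$. An integral multiflow is a family of paths between distinct terminals, repetitions allowed, that uses each node $v$ at most $c(v)$ times. Pap [17] proved that a largest such family can be found in strongly polynomial time.

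We extend this theorem to a weighted problem. The terminals are placed at vertices of a tree with edge lengths. A path earns the tree distance of its two ends, and every use of a node has a non-negative cost. The goal is to maximize reward minus cost. The tree is part of the input, and lengths, costs and capacities are given in binary. Pap's problem is the case of a star with equal lengths and no costs. We prove the following.

1. For linear costs, the problem is solvable in strongly polynomial time (Theorem 7.2).
2. If the cost of each node is a non-decreasing convex function of its traffic, given by an oracle, the problem is solvable in polynomial time (Theorem 7.3).
3. Both results hold for rewards that are distances between balls in a tree. By [9], every other fixed reward function gives an NP-hard problem (Corollary 7.4).

The closest earlier results each treat a relaxation or a special case. Hirai [6] found half-integral optima for tree rewards under node-capacities, and Babenko and Karzanov [1] did so for costs. Hirai and Pap [9] solved the integral problem with tree rewards and costs for edge-disjoint paths. For node-disjoint paths, Pap [18] treated weights on terminal pairs, and Yamaguchi [22] reduced the version with costs and a constant reward to weighted linear matroid parity. We know of no published polynomial time algorithm for the integral problem with tree rewards, costs and arbitrary node-capacities.

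Our plan is that of Gerards [4] and Pap [16, 17]: round a fractional optimum, use a proximity lemma to fix most of its paths, and solve the small instance that remains. Pap derives his proximity lemma from Mader's unweighted formula [13]. We instead write the weighted optimum as the degree of a Pfaffian, and prove one lemma on $2\times2$ matrices of polynomials. This lemma is used twice. It shows that a multiflow which is not optimal can be improved while raising the traffic of each node by at most two, and this leads to a weighted proximity lemma. It also reduces the small instance to polynomially many weighted linear matroid parity problems.

We remark that the polynomial bounding the running time has high degree, and that the algorithm solves one linear program by a general method.

## 2 Definitions

Graphs are simple. An *$A$-path* is a path between two distinct terminals whose other nodes lie in $V-A$. Nodes of $V-A$ are called *inner*. Let $\mathcal P$ be the set of $A$-paths. For $m:\mathcal P\to\mathbb R_+$, the *traffic* of $v$ is
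$$\mu_m(v):=\sum_{P:\,v\in V(P)}m(P).$$
If $\mu_m\le c$, then $m$ is a *fractional packing*. If $m$ is also integral, it is a *packing*. Packings are stored by listing their support. By path decomposition, they are equivalent to integral multiflows.

We are given a tree $\Gamma$ with positive integer edge lengths and a map $\pi:A\to V(\Gamma)$, not necessarily injective. We regard $\Gamma$ as a metric space with distance $d$, whose points include the interior points of its edges. The *reward* of an $A$-path $P$ with ends $a,b$ is $\rho(P):=d(\pi(a),\pi(b))$.

Each node $v$ has a *list of prices* $0\le\kappa_v(1)\le\dots\le\kappa_v(c(v))$. Traffic $j$ costs
$$\varphi_v(j):=\kappa_v(1)+\dots+\kappa_v(j),$$
and $\varphi_v$ is extended linearly between integers. Thus $\varphi_v$ is an arbitrary non-decreasing convex cost with $\varphi_v(0)=0$. The costs are *linear* if each list is constant, in which case only $c(v)$ and the common price are given. Input prices are integers, but in proofs we allow real prices. The *weight* of $m$ is
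$$w(m):=\sum_{P\in\mathcal P}\rho(P)m(P)-\sum_{v\in V}\varphi_v(\mu_m(v)).\tag{1}$$

The *weighted integral node-capacitated multiflow problem* (WINCMP) is to find a packing of maximum weight. The optimum of an instance $I$ is denoted by $\mathrm{opt}(I)$. *Adding a price* at $v$ means inserting it into the list of $v$, which raises $c(v)$ by one.

Capacities and costs on edges are handled by subdividing the edges. We assume throughout that no two terminals are adjacent, since such an edge can be subdivided by a node of large capacity and zero cost.

### 2.1 The expanded graph

The *expanded graph* $H$ has one *copy* of $v$ for every entry of the list of $v$. That entry is the price $\kappa(h)$ of the copy $h$. Two copies are adjacent if their originals are.

Consider systems of node-disjoint paths in $H$ that join terminal copies through inner copies. Weight them by reward minus the prices of the copies used. A packing lifts to such a system of the same weight, by using the cheapest copies. Conversely, such a system gives a packing of at least the same weight: discard the paths whose ends are copies of one terminal, and shorten the images of the others from walks to paths. So the maximum weight of such a system is $\mathrm{opt}(I)$.

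### 2.2 Algorithmic results

In the table, P and SP mean polynomial and strongly polynomial time.

| Capacities | Objective | Solution | Result |
|---|---|---|---|
| unit, on nodes | size | integral | P [12, 19] |
| unit, on nodes | size and costs | integral | SP [22] with [11] |
| unit, on edges | tree rewards and costs | integral | P [9] |
| arbitrary, on nodes | size | half-integral or integral | SP [17]; combinatorial with [7] |
| arbitrary, on nodes | size and costs | half-integral | SP [1]; combinatorial P [8] |
| arbitrary, on nodes | tree rewards | half-integral | SP [6] |
| arbitrary, on nodes | tree rewards and costs | integral | SP, this paper |

## 3 On the running time and the subroutines

We call an algorithm strongly polynomial if its number of operations is polynomial in the number of input items, and all its numbers have size polynomial in the input size. The operations are the four arithmetic operations, comparison, and rounding down. Some form of rounding is needed already for $b$-matching. In [17] it is replaced by assuming that the parities of the capacities are given. We use more, since we round the entries of one fractional packing.

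The following results are used as subroutines.

**Theorem 3.1** (Tardos [21]; Frank and Tardos [3]). *A linear program with a $0,\pm1$ constraint matrix can be solved in strongly polynomial time.*

**Theorem 3.2** (Iwata and Kobayashi [11]). *Given weighted pairs of vectors in $\mathbb Q^{2N}$, one can find in polynomial time a maximum weight set of $N$ pairs whose vectors form a basis, if such a set exists.*

Frank and Tardos [3] replace a rational vector of dimension $s$, in strongly polynomial time, by an integer vector of size polynomial in $s$. The replacement preserves the sign of the inner product with every $0,\pm1$ vector. Applying this to the weights makes Theorem 3.2 strongly polynomial when the vectors have polynomially bounded integer entries, as ours do.

## 4 A Pfaffian formula

The construction in this section is a variant of Schrijver's linear representation of Mader's problem [19, Chapter 73]. Weights are encoded as degrees, as in [2, 11]. Tree metrics are known to arise as degrees of $2\times2$ determinants; see [20].

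### 4.1 Lattices

Let $K$ be the field of fractions of the ring of finite sums $\sum c_r\theta^r$, where $r\in\mathbb R$ and $c_r\in\mathbb Q$. Let $\deg$ denote degree in $\theta$, with $\deg0=-\infty$, and let $O:=\{f\in K:\deg f\le0\}$.

For a polynomial $f$ over $K$, we write $\deg f$ for the largest degree of a coefficient. If $f\neq0$, its *leading part* $\bar f$ is the reduction of $\theta^{-\deg f}f$ modulo the maximal ideal of $O$. In a product, degrees add and leading parts multiply. Hence $\deg$ extends to fields $K(y_1,\dots,y_s)$ of rational functions, and this subsection is valid over these fields too. A polynomial is *multi-affine* if no variable has an exponent greater than one.

Let $b_1,b_2$ be the standard basis of $K^2$, let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and let $[\alpha,\beta]:=\alpha^TJ\beta$ be the determinant of $\alpha,\beta$. By a *lattice* we mean the $O$-span of two vectors $\alpha,\beta$ with $\deg[\alpha,\beta]=0$. Define
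$$d(\Lambda,\Lambda'):=\max\{\deg[\alpha,\alpha']:\alpha\in\Lambda,\ \alpha'\in\Lambda'\}.$$
The maximum is attained on basis vectors. By triangularizing a basis, every lattice has the form
$$\Lambda(\lambda,r):=O\,\theta^r(b_1+\lambda b_2)+O\,\theta^{-r}b_2\qquad(\lambda\in K,\ r\in\mathbb R),$$
and
$$d(\Lambda(\lambda,r),\Lambda(\lambda',r'))=\max\{|r-r'|,\ r+r'+\deg(\lambda-\lambda')\}.\tag{2}$$

We use three standard facts; see [14].

- The lattices form a metric tree $\mathcal T$. Indeed, (2) is the distance in the tree of the balls $\{f:\deg(f-\lambda)\le-2r\}$ of $K$. In particular, the nearest-point map onto a compact subtree does not increase distances.
- A matrix whose determinant has degree zero acts on $\mathcal T$ as an isometry.
- If $d(\Lambda,\Lambda')=D$, then $\Lambda$ has a basis $\alpha,\beta$ such that $\theta^D\alpha,\theta^{-D}\beta$ is a basis of $\Lambda'$.

A $2\times2$ matrix $C$ of polynomials is *bounded on* $\Lambda$ if $\deg(\alpha^TC\beta)\le0$ for all $\alpha,\beta\in\Lambda$. In the next lemma it is essential that the lattice does not depend on the variables of $C$.

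**Lemma 4.1.** *Let $C$ be a $2\times2$ matrix of multi-affine polynomials over $K$ with $\deg\det C\le0$ and $\deg(C_{12}-C_{21})\le0$. Then $C$ is bounded on some lattice $\Lambda(\lambda,r)$. If the coefficient of each monomial in $C$ is a power of $\theta$ times a rational matrix, then $\lambda$ may be taken rational.*

*Proof.* Write $C=\sigma J+S$ with $S$ symmetric. Then $\deg\sigma\le0$, so $\sigma J$ is bounded on every lattice. Also $\det S=\det C-\sigma^2$ has degree at most zero.

If $S_{22}=0$, put $\lambda:=0$. Otherwise fix a monomial occurring in $\bar S_{22}$, and choose $\lambda\in K$ so that this monomial does not occur in $S_{12}+\lambda S_{22}$. Under the additional assumption of the lemma, $\lambda$ is rational. In the basis $b_1+\lambda b_2,\ b_2$, the form $S$ has a matrix $\left(\begin{smallmatrix}f&g\\g&h\end{smallmatrix}\right)$ with multi-affine entries, where
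$$g=S_{12}+\lambda S_{22},\qquad h=S_{22},\qquad \deg(fh-g^2)\le0.$$

Suppose that $\deg g>0$. Then $f,h\ne0$ and $\bar f\bar h=\bar g^2$. A non-zero multi-affine polynomial has no repeated irreducible factor. So every irreducible factor of $\bar g$ divides $\bar h$, and conversely. Thus $\bar g$ is a non-zero constant multiple of $\bar h$, contrary to the choice of $\lambda$.

Hence $\deg g\le0$, and therefore $\deg f+\deg h\le0$. Choose $r$ with $\deg f+2r\le0$ and $\deg h-2r\le0$. ∎

Next we embed $\Gamma$ into $\mathcal T$. Fix a root of $\Gamma$, number the edges $1,2,\dots$, and let $\ell_i$ be the length of edge $i$. The *star* $\mathrm{St}(z)$ of a vertex $z$ consists of $z$ and the closed edges at $z$.

**Claim 4.2.** *For every ordered pair $(z,z')$ of adjacent vertices, let $y_{zz'}$ be a scalar of degree zero. There are unique $2\times2$ matrices $T_z$, equal to the identity at the root, such that*
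$$\theta^{\ell_i}T_z(b_1+ib_2)=y_{zz'}T_{z'}b_2\tag{3}$$
*for every ordered pair $(z,z')$ joined by an edge $i$. They have the following properties.*

1. *Each $\det T_z$ has degree zero.*
2. *Sending the point of edge $i$ at distance $r$ from its end $z$ to $T_z\Lambda(i,r)$ embeds $\Gamma$ isometrically into $\mathcal T$.*
3. *For rational $\lambda$, the point of $\Gamma$ whose image is nearest to $T_z\Lambda(\lambda,r)$ lies in $\mathrm{St}(z)$ and does not depend on the scalars $y$.*

*Proof.* The two equations of an edge determine $T_{z'}$ from $T_z$ on the basis $b_1+ib_2,\ b_2$. The factors $\theta^{\pm\ell_i}$ cancel in the determinant, which gives 1. The equations also give
$$T_z\Lambda(i,r)=T_{z'}\Lambda(i,\ell_i-r)\qquad(r\in\mathbb R),$$
so the map in 2 is well defined and isometric on each edge.

For rational $\lambda$, consider the rays $\{\Lambda(\lambda,r):r\ge0\}$. Consider also the ray $\{\Lambda(\lambda,r):r\le0\}$, which is the same for all rational $\lambda$. By (2), any two of these rays meet only at $O^2$. So the edges at a vertex leave its image in different directions, which gives 2.

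Finally, the nearest point in 3 is $z$ if $r\le0$, or if $\lambda$ is not the number of an edge at $z$. Otherwise it is the point of edge $\lambda$ at distance $\min\{r,\ell_\lambda\}$ from $z$. Indeed, beyond the other end $z'$, the ray continues along the negative ray at $z'$, which no edge uses. ∎

We identify $\Gamma$ with its image for $y\equiv1$. Thus every point of $\Gamma$ is a lattice.

### 4.2 The formula

We identify skew-symmetric matrices of even order with 2-vectors. Then $\mathrm{Pf}\,M$ is the top coefficient of $\exp M$ in the exterior algebra.

Let $\mathcal N$ be the $O$-module generated by 2-vectors $M_1,\dots,M_s$. Its *generic element* is $\sum x_iM_i$, with indeterminates $x_i$, and its *value* is
$$\mathrm{val}(\mathcal N):=\deg\mathrm{Pf}\Big(\sum x_iM_i\Big)=\max_{M\in\mathcal N}\deg\mathrm{Pf}\,M.$$
The equality follows by substituting rational numbers at which the leading part does not vanish. So the value does not depend on the choice of generators, and it is monotone in $\mathcal N$.

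A 2-vector is *decomposable* if it is the wedge product of two vectors. For decomposable generators, the Pfaffian of the generic element is multi-affine, and its coefficients are determinants of sets of these pairs of vectors. Call $\mathcal N$ *rational* if it has generators $\theta^{w_i}\,u_i\wedge v_i$ with rational vectors $u_i,v_i$. Computing the value of a rational module is exactly the problem of Theorem 3.2.

Now let $I$ be an instance with expanded graph $H$. Take the direct sum of one plane $K^2$ for each copy $h$, and write $\alpha^h$ for the vector $\alpha$ placed in the plane of $h$. Put
$$L_h:=b_1^h\wedge b_2^h,\qquad\Omega_{gh}:=b_1^g\wedge b_2^h-b_2^g\wedge b_1^h.$$
Let $\mathcal M(I)$ be generated by the following 2-vectors.

- (M1) $\theta^{\kappa(h)}L_h$, for every copy $h$.
- (M2) $\Omega_{gh}$, for every edge between inner copies $g,h$.
- (M3) $b_1^t\wedge\alpha^h$, for every edge $th$ at a copy $t$ of a terminal $a$, and both vectors $\alpha$ of a fixed basis of the lattice $\pi(a)$.
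- (M4) $b_2^t\wedge b_2^{t'}$, for all copies $t,t'$ of two different terminals.

Prices are non-negative, so $L_h\in\mathcal M(I)$. Moreover,
$$\Omega_{gh}+L_g+L_h=(b_1^g+b_1^h)\wedge(b_2^g+b_2^h).\tag{4}$$
Hence $\mathcal M(I)$ also has a system of decomposable generators.

**Lemma 4.3.** $\mathrm{val}(\mathcal M(I))=\mathrm{opt}(I)+\kappa(V(H))$.

*Proof.* Use the generators (M1)–(M4), and consider a monomial of the Pfaffian with non-zero coefficient. Its generators contribute exactly two vectors to each plane. So a copy not covered by (M1) is either an inner copy met by two edges, or a terminal copy met by one edge and one generator (M4). The edges used therefore form disjoint paths between terminal copies, and cycles of inner copies. A doubled edge counts as a cycle.

A cycle contributes a rational factor to the coefficient. For a path, apply repeatedly the identity
$$\alpha^g\wedge\Omega_{gh}=-L_g\wedge\alpha^h.$$
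It shows that the path contributes $\pm[\alpha,\beta]$, where $\alpha,\beta$ are the vectors chosen in (M3) at its two ends. This factor has degree at most the reward of the path. The degree of the coefficient is thus at most the total reward of the paths plus the prices of the copies off the paths. By Section 2.1, this proves "$\le$".

Conversely, lift an optimal packing to $H$. For each path choose $\alpha,\beta$ attaining its reward, and join its two ends by (M4). Cover the other copies by (M1). The coefficient of this monomial has the required degree. ∎

## 5 A weighted proximity lemma

We first show that if two more units of capacity at a node are useless, then any number of them is useless.

**Lemma 5.1.** *Let $I_N$ arise from $I$ by adding the same price $\kappa\ge0$ at a node $u$, $N$ times. If $\mathrm{opt}(I_2)=\mathrm{opt}(I)$, then $\mathrm{opt}(I_N)=\mathrm{opt}(I)$ for all $N$.*

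*Proof.* Let $M$ be the generic element of $\mathcal M(I)$, and adjoin its variables to $K$. The matrix $M$ is invertible, by Lemma 4.3.

No generator involves two new copies. Let $\xi_i$ be the vector of variables of the generators (M2)–(M4) at the $i$th new copy. In each monomial of the Pfaffian, the exponents of $\xi_i$ determine the exponent of the (M1) variable of this copy. So we may set that variable to $1$ without changing the degree. The generic element of $\mathcal M(I_N)$ becomes
$$\begin{pmatrix}M&B\\-B^T&\theta^\kappa J_N\end{pmatrix},\qquad B=\big(B(\xi_1),\dots,B(\xi_N)\big).$$
Here $J_N=\mathrm{diag}(J,\dots,J)$, and $B(\xi)$ is a matrix with two columns that depends linearly on $\xi$. Define
$$C(\xi,\eta):=\theta^{-\kappa}B(\xi)^TM^{-1}B(\eta),\qquad f_N:=\mathrm{Pf}\Big(J_N+\big(C(\xi_i,\xi_j)\big)_{i,j\le N}\Big).$$
The Schur complement formula and Lemma 4.3 give $\mathrm{opt}(I_N)=\mathrm{opt}(I)+\deg f_N$. In particular, $\deg f_2=0$.

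The matrix $C$ is bilinear, and $C(\eta,\xi)=-C(\xi,\eta)^T$. Thus $\sigma:=(C_{12}-C_{21})/2$ is a symmetric bilinear form, and
$$f_2(\xi,\eta)=(1+\sigma(\xi,\xi))(1+\sigma(\eta,\eta))-\det C(\xi,\eta).$$
Setting $\eta=0$ and polarizing gives $\deg\sigma\le0$. It follows that $\deg\det C\le0$.

By Lemma 4.1, $C$ is bounded on a lattice. Let $Q$ be a basis matrix of this lattice with determinant $1$. Congruence by $\mathrm{diag}(Q,\dots,Q)$ preserves $J_N$ and $f_N$, and makes all entries of the matrix defining $f_N$ have degree at most zero. So $\deg f_N\le0$. Since adding prices cannot decrease the optimum, the lemma follows. ∎

The number two cannot be lowered. Take a triangle $u,v,v'$ of inner nodes, each attached to its own terminal of large capacity, with equal rewards, no costs and $c(v)=c(v')=2$. For $c(u)=0,1,2$, a largest packing has $2,2,3$ paths, respectively.

**Theorem 5.2.** *A packing $m$ is optimal if no packing $m'$ with $\mu_{m'}(v)\le\mu_m(v)+2$ for all $v$ has larger weight.*

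*Proof.* Keep only the first $\min\{c(v),\mu_m(v)+2\}$ entries of each list. Then $m$ is optimal. We restore the lists one at a time and show that $m$ stays optimal.

Let $u$ be the next node with a shortened list, and let $j:=\mu_m(u)$. Cut the list of $u$ after $j$ entries, and call the resulting instance $I$. Its optimum is $w(m)$. Put
$$\kappa:=\tfrac12\big(\kappa_u(j+1)+\kappa_u(j+2)\big),$$
and let $\psi$ be the cost function of $u$ in the instances $I_N$ of Lemma 5.1. Then $\psi\ge\varphi_u$ up to $j+2$, and $\psi\le\varphi_u$ from $j+2$ on.

The first inequality gives $\mathrm{opt}(I_2)=w(m)$, and hence $\mathrm{opt}(I_N)=w(m)$ for all $N$. By the second inequality, restoring the list of $u$ creates no packing with traffic above $j+2$ at $u$ and weight above $w(m)$. ∎

**Corollary 5.3.** *Let $m$ be optimal for $I$, and let $I'$ arise by adding $\delta$ non-negative prices in total. Then $I'$ has an optimal packing $m'$ with $\mu_{m'}\le\mu_m+2\delta$ at every node.*

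*Proof.* By induction, we may assume that one price $\kappa$ is added, at a node $v$. For $t\ge\kappa$, let $w_t$ be the weight function when the added price is $t$ instead. Traffic $j$ at $v$ then costs
$$\min\{\varphi_v(j),\ \varphi_v(j-1)+t\},\tag{5}$$
where undefined terms are $+\infty$.

Call a packing $m'$ of $I'$ *near* if $\mu_{m'}\le\mu_m+2$. Let $W\ge w(m)$ be the maximum of $w_\kappa$ over near packings, and put $t:=\kappa+W-w(m)$.

Every near packing has $w_t(m')\le w(m)$. If the first term attains the minimum in (5), this holds by the optimality of $m$ for $I$. If the second does, it holds by the choice of $t$. Since $m$ is near and $w_t(m)\ge w(m)$, we have $w_t(m)=w(m)$. Theorem 5.2 now shows that $w_t(m')\le w(m)$ for all packings $m'$. Consequently
$$w_\kappa(m')\le w_t(m')+t-\kappa\le W$$
for all of them, so a near packing is optimal for $I'$. ∎

To pass from traffic to paths, we apply this corollary in an auxiliary graph in which every change of a path creates traffic at a previously unused node.

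**Lemma 5.4** (Weighted Proximity Lemma). *Under the assumptions of Corollary 5.3, the instance $I'$ has an optimal packing $m'$ with*
$$\sum_{P\in\mathcal P}|m'(P)-m(P)|\le6\delta|E|.$$

*Proof.* Construct a graph $G^+$ as follows.

- For each path $P$ in the support of $m$, take a disjoint copy $P^+$ of $P$, with nodes $v_P$.
- For each node $v$, take one more node $v_0$. The nodes $v_0$ and $v_P$ are the *representatives* of $v$. Representatives of a terminal $a$ are terminals placed at $\pi(a)$.
- For each edge $uv\in E$, take an inner node, called a *gate*, adjacent to all representatives of $u$ and of $v$.

Distribute the first $\mu_m(v)$ prices of $v$ in $I$ so that $v_P$ gets $m(P)$ of them. Give the remaining prices to $v_0$. Gates have zero cost, and their capacity is the total capacity of $I'$. This defines $I^+$. Adding the $\delta$ new prices at the nodes $v_0$ defines $I'^+$.

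A packing in $G$ lifts to $G^+$ with no loss of weight. Assign the visits of each node to the representatives holding its cheapest prices, and connect them through gates. Conversely, a packing in $G^+$ projects to $G$ with no loss of weight. Discard paths between representatives of one terminal, and shorten the images of the others to paths. So the construction preserves both optima.

In particular, taking each $P^+$ exactly $m(P)$ times is optimal for $I^+$, and it uses no gate. By Corollary 5.3, $I'^+$ has an optimal packing $m^+$ whose total traffic at gates is at most $2\delta|E|$. The only paths between terminals that avoid the gates are the $P^+$. Let $m_1$ be the part of $m^+$ on all other paths. It has at most $2\delta|E|$ paths, counted with multiplicity.

Let $r_P$ be the largest traffic of $m_1$ at a node of $P^+$. A path with $j\ge1$ gates meets at most $j+1\le2j$ of the paths $P^+$. Therefore $\sum_Pr_P\le4\delta|E|$.

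We have $m^+(P^+)\le m(P)-r_P$, and raising $m^+(P^+)$ to this value is feasible. Each added copy of $P^+$ costs at most $\sum_{v\in V(P)}\kappa_v(\mu_m(v))$. This is at most $\rho(P)$, since removing one copy of $P$ does not improve $m$. So the raised packing is still optimal. Its projection to $G$ is the required $m'$. ∎

## 6 A strongly polynomial time algorithm for unit capacities

In this section $c\equiv1$, so $H=G$. Write $\mathcal M:=\mathcal M(I)$ and
$$\nu:=\mathrm{val}(\mathcal M)=\mathrm{opt}(I)+\kappa(V).$$
Theorem 3.2 does not apply directly, because the vectors in (M3) need not be multiples of rational vectors.

We express $\nu$ as the minimum of a function $F$ of points of $\Gamma$. Then we show that $F$ can be minimized locally by Theorem 3.2, and that few local steps suffice. Dual solutions consisting of locations on a tree, and descent methods for them, appear in [6, 7, 9]. Bounding a degree by making matrix entries independent is the idea of Murota's combinatorial relaxation [15].

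### 6.1 Relaxing an edge

For two planes $g,h$ and a lattice $\Lambda$, let $\mathcal R_{gh}(\Lambda)$ be generated by the 2-vectors $\alpha^g\wedge\beta^h$ with $\alpha,\beta\in\Lambda$. This module has four decomposable generators, and it contains $\Omega_{gh}$.

**Lemma 6.1.** *Let $\mathcal N$ have decomposable generators and finite value, and let $L_g,L_h,\Omega_{gh}\in\mathcal N$. Then there is a lattice $\Lambda$ such that*
$$\mathrm{val}(\mathcal N+\mathcal R_{gh}(\Lambda))=\mathrm{val}(\mathcal N).$$
*Either of the following requirements can be met when its hypothesis holds.*

1. *If $\mathcal N$ is rational, then $\Lambda=\Lambda(\lambda,r)$ with $\lambda$ rational.*
2. *If $\varepsilon>0$ and $\theta^{-2\varepsilon}\mathcal R_{gh}(\Lambda_0)\subseteq\mathcal N$, then $d(\Lambda_0,\Lambda)\le\varepsilon$.*

*Proof.* Let $M$ be the generic element for the decomposable generators. For scalars $s,s'$ and a $2\times2$ matrix $Y$, expansion in the exterior algebra gives
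$$\mathrm{Pf}\Big(M+sL_g+s'L_h+\sum_{i,j}Y_{ij}\,b_i^g\wedge b_j^h\Big)=f_0+sf_1+s'f_2+\sum_{i,j}C_{ij}Y_{ij}+(ss'-\det Y)f_3,\tag{6}$$
where the $f_i$ and $C_{ij}$ are multi-affine in the variables of $M$.

Up to a common sign, $f_1/f_0$, $f_2/f_0$ and $C_{ij}/f_0$ are the entries of the principal $4\times4$ submatrix of $M^{-1}$ on the two planes. By the identity for complementary Pfaffians, $f_3/f_0$ is the Pfaffian of this submatrix. Hence
$$f_0f_3=f_1f_2-\det C.\tag{7}$$

Divide all these polynomials by $\theta^{\mathrm{val}(\mathcal N)}$, so that $\deg f_0=0$. Since $L_g,L_h,\Omega_{gh}\in\mathcal N$, the polynomials $f_1,f_2,f_3$ and $C_{12}-C_{21}$ have degree at most zero. By (7), so does $\det C$. Lemma 4.1 gives a lattice $\Lambda$ on which $C$ is bounded, and it also gives requirement 1.

An element of $\mathcal R_{gh}(\Lambda)$ corresponds to $Y=QZQ^T$, where $Q$ is a basis matrix of $\Lambda$ and $Z$ has entries in $O$. For such $Y$, both $\sum C_{ij}Y_{ij}$ and $\det Y$ have degree at most zero. By (6), the value does not increase.

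For requirement 2, the hypothesis and (6) give $\deg(\alpha^TC\beta)\le2\varepsilon$ for $\alpha,\beta\in\Lambda_0$. Suppose $D:=d(\Lambda_0,\Lambda)>\varepsilon$. Take a basis $\alpha,\beta$ of $\Lambda_0$ such that $\theta^D\alpha,\theta^{-D}\beta$ is a basis of $\Lambda$. Then
$$\deg(\alpha^TC\alpha)\le-2D,\qquad \deg(\alpha^TC\beta),\ \deg(\beta^TC\alpha)\le0,\qquad\deg(\beta^TC\beta)\le2\varepsilon.$$
So $C$ is also bounded on the lattice spanned by $\theta^\varepsilon\alpha,\theta^{-\varepsilon}\beta$, and we use that lattice instead. ∎

An edge is *inner* if both its ends are inner. A *placement* $q$ assigns a lattice $q_e$ to each edge $e$, with $q_e=\pi(t)$ for the edges at a terminal $t$. Call $D\subseteq E$ *admissible* if every inner node has degree $0$ or $2$ in $D$, and every terminal has degree at most $1$. Define
$$F(q):=\max_{D\text{ admissible}}\Big(\kappa(V-V(D))+\sum_{v\in V(D)-A}d(q_{e(v)},q_{f(v)})\Big),\tag{8}$$
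where $e(v),f(v)$ are the two edges of $D$ at $v$. Let $\mathcal M(q)$ be the sum of $\mathcal M$ and the modules $\mathcal R_{uv}(q_{uv})$ over all inner edges $uv$.

**Claim 6.2.** *We have $\mathrm{val}(\mathcal M(q))=F(q)$. In particular, $F(q)\ge\nu$.*

*Proof.* The generators (M2) are now redundant, and the others are decomposable. A set of them forming a basis contributes two vectors to each plane, and its determinant factors over the planes.

If two generators of the same inner edge are used, then they fill both planes with determinants of degree zero. They can be replaced by two generators (M1) without loss. So we may assume that each edge is used at most once. The edges used then form an admissible set $D$.

Every admissible $D$ covers an even number of terminals, which can be paired by (M4). The basis vectors at the two ends of an edge are chosen independently. Hence the best choice at an inner node $v$ of $D$ contributes exactly $d(q_{e(v)},q_{f(v)})$. A node outside $V(D)$ contributes its price. ∎

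The same proof works over $K(y_1,\dots,y_s)$, and when each inner end of an edge has its own lattice. The term of $v$ in (8) is then the distance between the two lattices at $v$.

**Lemma 6.3.** *For every placement $q$ in $\Gamma$ and every $\varepsilon>0$, there is a placement $q'$ in $\Gamma$ such that $d(q_e,q'_e)\le\varepsilon$ for all $e$, and*
$$F(q')\le\max\{\nu,\ F(q)-2\varepsilon\}.$$

*Proof.* Let $\mathcal N:=\mathcal M+\theta^{-2\varepsilon}\sum\mathcal R_{uv}(q_{uv})$, the sum being over inner edges. Compare its generic Pfaffian with that of $\mathcal M(q)$. Coefficients involving only generators of $\mathcal M$ have degree at most $\nu$. All other coefficients lose at least $2\varepsilon$ in degree. So $\mathrm{val}(\mathcal N)\le\max\{\nu,F(q)-2\varepsilon\}$.

Apply Lemma 6.1 with requirement 2 to the inner edges in turn, each time enlarging $\mathcal N$ without changing its value. We get a placement $q'$ in $\mathcal T$, within $\varepsilon$ of $q$, such that the final module contains $\mathcal M(q')$. By Claim 6.2, $q'$ satisfies the inequality. Now move each $q'_e$ to the nearest point of $\Gamma$. This increases neither the distances in (8) nor $d(q_e,q'_e)$. ∎

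### 6.2 Minimizing over stars

**Lemma 6.4.** *Given a vertex $z_e$ of $\Gamma$ for every inner edge $e$, one can find in strongly polynomial time a placement minimizing $F$ subject to $q_e\in\mathrm{St}(z_e)$ for all inner edges $e$.*

*Proof.* We build a rational module in which each inner node has its own generic embedding of $\Gamma$. Take one plane for each terminal, and one plane $(v,z)$ for each inner node $v$ and each vertex $z$ of $\Gamma$. For each inner node $v$ and each ordered pair $(z,z')$ of adjacent vertices, take one further basis vector $o_{vzz'}$. Let $\mathcal N$ be generated by the following 2-vectors.

- (N1) $\theta^{\kappa(t)}L_t$ for terminals $t$, and $\theta^{\kappa(v)}L_{(v,z)}$ for all planes $(v,z)$.
- (N2) $\Omega_{(u,z_e)(v,z_e)}$, for every inner edge $e=uv$.
- (N3) $b_1^t\wedge b_j^{(v,\pi(t))}$ for $j=1,2$, for every edge $tv$ at a terminal $t$.
- (N4) $b_2^t\wedge b_2^{t'}$, for all terminals $t\ne t'$.
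- (N5) $\theta^{\ell_i/2}\,o_{vzz'}\wedge(b_1+ib_2)^{(v,z)}$ and $\theta^{-\ell_i/2}\,o_{vzz'}\wedge b_2^{(v,z')}$, where $i$ is the edge $zz'$.

By (4), $\mathcal N$ is rational. Let $e=uv$ be an inner edge, and let $p$ be the point of a tree edge $i$ at distance $r$ from its end $z_e$. To *fix $e$ at $p$* means to add $\mathcal R_{(u,z_e)(v,z_e)}(\Lambda(i,r))$ to the module. The module stays rational, and the four new generators have weights $2r,0,0,-2r$.

**Claim 6.5.** *After fixing some inner edges, the value of the module equals the minimum of $F(q)$ over placements that agree with the fixed points and satisfy $q_e\in\mathrm{St}(z_e)$ for all inner edges $e$.*

To prove the claim, first suppose that a module $\mathcal R_{(u,z_e)(v,z_e)}(\Lambda_e)$ has been added for every inner edge $e=uv$, where $\Lambda_e=\Lambda(\lambda_e,r_e)$ and $\lambda_e$ is rational. Adjoin the variables of (N5) to $K$. In the generic element, $o_{vzz'}$ occurs only in one term $o_{vzz'}\wedge s_{vzz'}$, where
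$$s_{vzz'}=y\,\theta^{\ell_i/2}(b_1+ib_2)^{(v,z)}+y'\,\theta^{-\ell_i/2}b_2^{(v,z')}$$
and $y,y'$ are two of those variables. Every non-zero term of the Pfaffian contains all these factors.

Consider the matrix of the vectors $s_{vzz'}$ in the coordinates of the planes $(v,z)$ with $z$ not the root. It is block triangular, and its $2\times2$ diagonal blocks have determinants of degree zero. Up to a factor of degree zero, the Pfaffian therefore equals the Pfaffian of the remaining terms modulo the vectors $s_{vzz'}$.

In this quotient, each plane $(v,z)$ is identified with the root plane of $v$ by a matrix $T^v_z$, and these matrices satisfy (3). The generators (N1) of $v$ become degree-zero multiples of one generator (M1). In particular, $\mathcal N$ has finite value. By Claim 6.2 and the remark following it, the value of the enlarged module is given by (8). Here an inner edge $e$ has the lattice $T^v_{z_e}\Lambda_e$ at its end $v$, and an edge $tv$ at a terminal $t$ has the lattice $T^v_{\pi(t)}O^2$.

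Let $q_e\in\mathrm{St}(z_e)$ be the nearest point given by Claim 4.2(3). It is the same for both ends of $e$. Each embedding is isometric, and nearest-point maps do not increase distances. So the value is at least $F(q)$. It equals $F(q)$ if every inner edge $e$ was fixed at $q_e$.

Now suppose only some edges are fixed. Fixing the others in any way enlarges the module, which proves "$\le$" in the claim. For "$\ge$", apply Lemma 6.1 with requirement 1 to the other inner edges in turn. The value does not change, and at the end it is at least $F(q)$ for an allowed placement $q$. This proves the claim.

All these values can be computed by Theorem 3.2. Let $\Phi:=\mathrm{val}(\mathcal N)$. We fix the inner edges one at a time, keeping the value $\Phi$. For the next edge $e$, compute the value $\Phi_0$ obtained by fixing $e$ at $z_e$. If $\Phi_0=\Phi$, use $z_e$. Otherwise, test all points of $\mathrm{St}(z_e)$ at distance $r_0:=(\Phi_0-\Phi)/2$ from $z_e$.

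One of these points gives the value $\Phi$. Indeed, by Claim 6.5, some point of the star does, say at distance $r_1$ on edge $i$. Along this edge, the value has the form
$$\max\{c_1-2r,\ c_2,\ c_3+2r\},$$
since each of the four new generators is used at most once. Evaluating at $r_1$ gives $c_2,c_3\le\Phi$. Hence $c_1=\Phi_0$ and $r_0\le r_1$, so the value at $r_0$ is $\Phi$ too.

The number of calls is polynomial. All generator weights, including the numbers $2r_0$, are multiples of $1/2$. Their absolute values are at most twice the largest input number. ∎

### 6.3 The algorithm

**Theorem 6.6.** *WINCMP with unit capacities is solvable in strongly polynomial time.*

*Proof.* Number the edges of $\Gamma$ so that $\ell_1\ge\ell_2\ge\cdots$. Let $\Gamma_j$ arise by contracting all edges after the $j$th, and let $F_j,\nu_j$ be the corresponding function and value. For each $j$ we find a placement $q$ in $\Gamma_j$ with $F_j(q)=\nu_j$. For the one-point tree $\Gamma_0$, both sides equal $\kappa(V)$.

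Given the placement for $j-1$, lift it to a placement in $\Gamma_j$ in any way. Distances increase by at most $\ell_j$, and $\nu_{j-1}\le\nu_j$. By (8),
$$F_j(q)\le\nu_j+|V|\,\ell_j.$$
Repeat the following step $|V|$ times: let $z_e$ be a vertex of $\Gamma_j$ nearest to $q_e$, and replace $q$ by the output of Lemma 6.4.

All edges of $\Gamma_j$ have length at least $\ell_j$. So $\mathrm{St}(z_e)$ contains the ball of radius $\ell_j/2$ around $q_e$. By Lemma 6.3, each step either reaches $\nu_j$ or decreases $F_j$ by at least $\ell_j$. Thus $F_j(q)=\nu_j$ after the last step.

The final stage gives $\nu$, and hence $\mathrm{opt}(I)$. To find an optimal packing, consider the edges of $G$ in turn, and delete each edge whose deletion preserves the optimum. Every optimal packing of the remaining graph uses all remaining edges. So these edges form its paths. ∎

## 7 A strongly polynomial time algorithm for WINCMP

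We return to arbitrary capacities. Lemma 5.4 needs an optimal packing of a nearby instance, and rounding a fractional optimum provides one.

**Lemma 7.1.** *Let $x$ be an optimal fractional packing of $I$ with $s$ paths in its support. Then $m:=\lfloor x\rfloor$ is an optimal packing of an instance $I^0$ obtained from $I$ by deleting at most $s|V|$ prices.*

*Proof.* At each node $v$, delete the entries in positions $\mu_m(v)+1,\dots,\lceil\mu_x(v)\rceil$. There are at most $s$ of them. Let $\varphi^0_v$ and $w^0$ be the resulting cost and weight functions.

For any packing $m'$ of $I^0$, the vector $x':=x-m+m'$ is a fractional packing of $I$. Fix a node, drop it from the notation, and put $\Delta:=\mu_{m'}-\mu_m$. Then
$$\varphi^0(\mu_{m'})-\varphi^0(\mu_m)=\begin{cases}\varphi(\lceil\mu_x\rceil+\Delta)-\varphi(\lceil\mu_x\rceil)&\text{if }\Delta\ge0,\\ \varphi(\mu_m+\Delta)-\varphi(\mu_m)&\text{if }\Delta\le0.\end{cases}$$
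By convexity, in either case this is at least $\varphi(\mu_x+\Delta)-\varphi(\mu_x)$. The reward is linear, so summing over the nodes gives
$$w^0(m')-w^0(m)\le w(x')-w(x)\le0.\qquad∎$$

**Theorem 7.2.** *WINCMP with non-negative linear costs is solvable in strongly polynomial time, in the sense of Section 3.*

*Proof.* The fractional problem is a linear program with one flow for each pair of terminals and a $0,\pm1$ constraint matrix, as in [17, Section 2]. Solve it by Theorem 3.1. Decompose the flows into paths and cycles, and discard the cycles, which does not increase the cost. We obtain an optimal fractional packing $x$ with $s\le|A|^2|E|$ paths. Put
$$m:=\lfloor x\rfloor,\qquad R:=6s|V||E|,\qquad m_0(P):=\max\{0,\,m(P)-R\}.$$
By Lemmas 7.1 and 5.4, some optimal packing $m^*$ satisfies $m^*\ge m_0$ and $\mu_{m^*}\le\mu_m+R$.

Let $I''$ be the instance in which the list of $v$ consists of the entries in positions
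$$\mu_{m_0}(v)+1,\ \dots,\ \min\{c(v),\,\mu_m(v)+R\}.$$
For every packing $m''$ of $I''$, the sum $m_0+m''$ is a packing of $I$. Its weight is $w(m_0)$ plus the weight of $m''$ in $I''$. Since $m^*-m_0$ is a packing of $I''$, it suffices to solve $I''$.

Each list of $I''$ has at most $R(s+1)$ entries, so its expanded graph has size polynomial in $|V|$. Regard this graph as a unit capacity instance in which every terminal copy is a separate terminal. Solve it by Theorem 6.6, project the paths as in Section 2.1, and add $m_0$. ∎

In particular, a star whose edges have a common length exceeding $\sum_v\varphi_v(c(v))$ gives a minimum cost packing among those of maximum size.

Proximity also lets us handle convex costs, as it does for totally unimodular systems [10].

**Theorem 7.3.** *Suppose that the costs $\varphi_v$ are non-decreasing convex integer-valued functions on $\{0,\dots,c(v)\}$, with $\varphi_v(0)=0$, given by evaluation oracles. Then WINCMP is solvable in time polynomial in the encoding length of $G$, $\Gamma$, $c$ and the numbers $\varphi_v(c(v))$.*

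*Proof.* Only the computation of $x$ changes. In the linear program, represent the cost of $v$ by a variable $\tau_v\ge0$, with the constraints
$$\tau_v\ge\varphi_v(j-1)+\kappa_v(j)\big(\mu_x(v)-j+1\big)\qquad(j=1,\dots,c(v)).$$
They have polynomial encoding length. When $c(v)\ge1$ and $0\le\mu_x(v)\le c(v)$, it is enough to test $j=\max\{1,\lceil\mu_x(v)\rceil\}$. So separation takes polynomial time, and the ellipsoid method [5, Theorem 6.4.9] finds an optimum in polynomial time.

The lists of $I''$ are obtained with polynomially many oracle calls. The rest of the proof of Theorem 7.2 did not use linearity. ∎

A function $\rho$ on pairs of distinct terminals is a *truncated tree metric* [9] if it gives the distances between balls in a tree. That is,
$$\rho(a,b)=\max\{0,\ d(\pi(a),\pi(b))-r_a-r_b\}$$
for some tree and radii $r_a\ge0$.

**Corollary 7.4.** *Fix a non-negative integer function $\rho$ on the pairs of a finite terminal set, and use it as the reward in (1). If $\rho$ is a truncated tree metric, then the conclusions of Theorems 7.2 and 7.3 hold. Otherwise the problem is NP-hard, even without costs.*

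*Proof.* Once the shape of the tree is fixed, a representation of $\rho$ is a solution of a rational linear system. So we may take the lengths and radii rational, contract edges of length zero, and scale all rewards and costs to integers.

Use the tree distances as rewards, and increase every price of each terminal $a$ by $r_a$. This changes the weight only on paths with $d(\pi(a),\pi(b))<r_a+r_b$, where it decreases. Such paths can be discarded without loss in either problem. So an optimum of the new problem is optimal for the old one.

For every other $\rho$, Hirai and Pap [9] proved that maximizing the total reward of edge-disjoint paths between terminals is NP-hard. That problem reduces to ours by subdividing each edge with a node of capacity one and giving the other nodes large capacity. If paths may pass through terminals, first move each terminal to a new pendant node attached by an uncapacitated edge. ∎

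## 8 Conclusion

The algorithm for WINCMP has three parts. It solves the fractional problem and rounds the solution down. It keeps all but polynomially many copies of each path, which is justified by the Weighted Proximity Lemma. It then solves the remaining instance by inserting the edges of the tree in order of decreasing length, with polynomially many calls to weighted linear matroid parity for each edge. The running time is strongly polynomial for non-negative linear costs, and polynomial for non-decreasing convex costs.

The second and third parts both depend on Lemma 4.1. It would be interesting to prove Theorem 5.2 by a direct exchange of paths, since such a proof might give an algorithm that avoids the expanded graph.
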